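# ADAPTIVE STOCHASTIC NEWTON METHODS WITHOUT LIPSCHITZ HESSIANS: UPPER AND LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The best global rates for stochastic Newton methods on a sum of $n$ convex functions require Lipschitz Hessians. This work removes that requirement. We give a method that converges linearly under strong convexity (SC) or the Polyak–Łojasiewicz (PŁ) condition and adapts to an arbitrary, unknown modulus of continuity of the component Hessians. For $\nu$-Hölder Hessians with condition number $Q$, it halves the distance bound with $O\big((n+n^{\frac{3+2\nu}{4+3\nu}}Q^{\frac{2}{4+3\nu}})\log 2n\big)$ component queries. For every $\nu\in[0,1]$, this is the smallest possible bound of the form $n+n^aQ^b$, up to logarithms. In particular, the natural interpolation between the known first-order and second-order rates is false. The lower bound holds for all randomized algorithms. When the Hessians vary by at most a constant plus a Lipschitz term, the bounds match in every parameter, up to a factor $\log 2n$ and a constant number of passes per halving.

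## 1 INTRODUCTION

Consider the finite-sum problem

$$\min_{x\in\mathbb R^d}F(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where each $f_i$ is convex and twice continuously differentiable. A *query* returns the value, gradient and Hessian of one component at one point. A *pass* is $n$ queries.

The paper *Adaptive Second-Order Stochastic Optimization*, cited below as ASSO, studies two variance-reduced Newton-type methods for (1). It assumes that sampled Hessians are positive definite and bounded by $\Lambda$, and that $F$ is SC or PŁ with constant $\mu$. For fixed batch sizes and momentum parameters, its main theorem states linear convergence with complexity

$$O\big((n+\kappa)\log(1/\varepsilon)\big),\tag{2}$$

where $\kappa$ is the condition number.

This bound shows no benefit from Hessians, since gradients alone achieve $O((n+\sqrt{n\Lambda/\mu})\log(1/\varepsilon))$. If the Hessians are $H$-Lipschitz, restarting the method of Zhang et al. (2026) halves a distance bound $D$ with $\tilde O(n+n^{5/7}(HD/\mu)^{2/7})$ queries. ASSO does not assume Lipschitz Hessians, and we ask how much Hessians help without that assumption.

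### 1.1 RELATED WORK

**First-Order Methods.** Katyusha (Allen-Zhu, 2017) attains the rate $n+\sqrt{n\Lambda/\mu}$, which is optimal up to logarithms (Woodworth & Srebro, 2016). Under average smoothness, $\sqrt n$ becomes $n^{3/4}$ (Allen-Zhu, 2018; Zhou & Gu, 2019). The same power appears under Hessian similarity (Khaled & Jin, 2023), so our upper bound at $\nu=0$ is to be expected. The new fact at that endpoint is that convexity and regularity of every component cannot improve it.

**Full-Batch Second-Order Methods.** Kovalev & Gasnikov (2022) and Carmon et al. (2022) made the acceleration of Monteiro & Svaiter (2013) optimal. The method of Carmon et al. adapts to Hölder Hessians. With restarts it needs $O(n+nQ^{2/(4+3\nu)})$ queries per halving, where $Q=HD^\nu/\mu$ and $H$ is the Hölder constant. For $0<\nu<1$, this is the best earlier bound in terms of $n$ and $Q$ that we know. Chen et al. (2026) settle the case of one function with inexact Hessians.

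**Variance Reduction for Second-Order Methods.** Gower et al. (2018) used Hessians as control variates. Tsedenov & Kovalev (2026) obtained $\tilde O(n+n^{6/7}\varepsilon^{-2/7})$ for convex sums with mean-square Lipschitz Hessians. The closest work is Zhang et al. (2026), who obtained $\tilde O(n+n^{5/7}\varepsilon^{-2/7})$ for convex components with Lipschitz Hessians, with a matching lower bound for zero-respecting methods. Our inner iteration and its descent estimate are theirs, and our Lemma 1 generalizes their self-bounding inequality.

**Lower Bounds.** We hide coordinates in random directions, following Woodworth & Srebro (2016). Arjevani & Shamir (2017) assigned each link of a hard chain to a random component. Spreading a weak signal over all components is related to the nonconvex construction of Peng et al. (2026). Our main construction spreads the signal while keeping every component convex.

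### 1.2 MAIN CONTRIBUTIONS

(1) We prove a complexity bound for every modulus of continuity of the Hessians (Theorem 1). The method needs no smoothness constant and accepts approximate Hessians. In the Hölder case it improves the full-batch leading term by $n^{(1+\nu)/(4+3\nu)}\ge n^{1/4}$, up to $\log 2n$.

(2) We prove a lower bound for all randomized algorithms (Theorem 2). Interpolating the known powers $n^{1/2}$ and $n^{5/7}$ suggests $n^{(2+3\nu)/(4+3\nu)}$. The correct power in a bound of that form is $n^{(3+2\nu)/(4+3\nu)}$, which is larger for every $\nu<1$.

(3) We determine the complexity, up to logarithms, for all affine moduli. For a general modulus, we determine when polylogarithmically many passes suffice.

## 2 PRELIMINARIES

### 2.1 BASIC NOTATIONS

Norms are Euclidean or operator norms. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $F_*=\min F$, $X_*=\arg\min F$, and

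$$V_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .$$

### 2.2 ACCELERATED PROXIMAL METHODS

Given $0=A_0<A_1<\cdots$, put $a_t=A_t-A_{t-1}$ and $\lambda_t=A_t/a_t^2$. Starting from $v_0=x_0$, the scheme of Monteiro & Svaiter (2013) is

$$\begin{cases}\bar x_t=(A_{t-1}x_{t-1}+a_tv_{t-1})/A_t,\\ \text{find }x_t\text{ with }\|\nabla F(x_t)+\lambda_t(x_t-\bar x_t)\|\le\frac{\lambda_t}{2}\|x_t-\bar x_t\|,\\ v_t=v_{t-1}-a_t\nabla F(x_t).\end{cases}\tag{3}$$

As in Kovalev & Gasnikov (2022), we fix the sequence $A_t$ in advance.

### 2.3 ASSUMPTIONS

**Assumption 1 (Convex Components).** *Each $f_i$ is $C^2$ and $0\preceq\nabla^2f_i\preceq\Lambda I$, where $\Lambda\in(0,\infty]$.*

**Assumption 2 (Modulus).** *For a concave nondecreasing $\omega:[0,\infty)\to[0,\infty)$ and all $i,x,y$,*

$$\|\nabla^2f_i(x)-\nabla^2f_i(y)\|\le\omega(\|x-y\|).$$

We allow $\omega(0)>0$. Hence Assumption 2 is no restriction when $\Lambda<\infty$, since $\omega\equiv\Lambda$ works. Concavity gives

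$$\omega(\alpha s)\le\alpha\,\omega(s)\qquad(\alpha\ge1).\tag{4}$$

**Assumption 3 (PŁ Condition).** *$X_*$ is nonempty, $\operatorname{dist}(\tilde x^0,X_*)\le D$, and $\|\nabla F(x)\|^2\ge2\mu(F(x)-F_*)$ for all $x$.*

Every $\mu$-strongly convex function satisfies the last inequality. It implies quadratic growth (Karimi et al., 2016):

$$F(x)-F_*\ge\tfrac\mu2\operatorname{dist}(x,X_*)^2.\tag{5}$$

Indeed, along the gradient flow, $\sqrt{F-F_*}$ decreases by at least $\sqrt{\mu/2}$ per unit length. Thus $D=\|\nabla F(\tilde x^0)\|/\mu$ is always a valid choice.

The Hessian assumption of ASSO with batch size one implies Assumption 1. For a larger batch size dividing $n$, our results apply to the batch averages. Two of its theorems omit that assumption from their statements, but their proofs use it. We do not need its bounds on gradients and variance.

## 3 STOCHASTIC NEWTON ALGORITHMS WITH AN UNKNOWN MODULUS

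Subsection 3.1 describes the method, called SN-AM (stochastic Newton, adaptive to the modulus). Subsection 3.2 states its guarantees.

### 3.1 SN-AM

The method has two modes. In *gradient mode*, $B_i(y)=0$. In *Newton mode*, $B_i(y)$ is any symmetric matrix with

$$B_i(y)\succeq0,\qquad\|B_i(y)-\nabla^2f_i(y)\|\le\omega(0).\tag{6}$$

The exact Hessian always qualifies. For a center $\bar x$ and $\lambda>0$, define

$$P(x)=F(x)+\tfrac\lambda2\|x-\bar x\|^2,\qquad W(y)=\lambda I+\tfrac1n\textstyle\sum_iB_i(y),$$

$$R_i(x,y)=\nabla f_i(x)-\nabla f_i(y)-B_i(y)(x-y).$$

The Newton step in a ball $\mathcal B$ is

$$\mathcal N(y)=\arg\min_{x\in\mathcal B}\big\{\langle\nabla P(y),x\rangle+\tfrac12(x-y)^TW(y)(x-y)\big\}.$$

---

**Algorithm 1** Prox$(\bar x,\lambda,r)$

For $q=1,2,4,\dots$, perform the following trial.

1. Set $w=36qn$, $\mathcal B=\{x:\|x-\bar x\|\le2qr\}$ and $y=\mathcal N(\bar x)$.
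2. Repeat this epoch $\lceil11+7\log_2w\rceil$ times.
   - Query all components at $y$ and set $z_1=y$.
   - For $j=1,\dots,4w$, draw $i$ uniformly and set
   $$x_j=\arg\min_{x\in\mathcal B}\big\{\langle\nabla P(y),x\rangle+(x-y)^TW(y)(x-y)+w\lambda\|x-z_j\|^2\big\},$$
   $$z_{j+1}=x_j-R_i(x_j,y)/(w\lambda).$$
   - Replace $y$ by a uniformly chosen $x_j$.
3. Set $x=\mathcal N(y)$. Return $x$ if $\|\nabla P(x)\|\le\frac\lambda2\|x-\bar x\|$.

---

**Algorithm 2** SN-AM

**Require:** $\tilde x^0$, $\mu$, $D$, number of stages $S$.

For $s=0,\dots,S-1$, set $D_s=2^{-s}D$. For $k=1,2,4,\dots$ and each of the two modes:

1. Run $k$ steps of (3) from $x_0=\tilde x^s$, with
$$A_t=\tfrac4\mu(t/k)^{7/2},\qquad x_t=\mathrm{Prox}(\bar x_t,\lambda_t,D_st^{-3/2}).$$
2. Abandon the run if it would exceed $4C_0nk\log2n$ queries.
3. If the run finishes, set $\tilde x^{s+1}=x_k$ and begin the next stage.

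---

**Remark 1:** The absolute constant $C_0$ is fixed in Appendix A.1. Every output of Prox is verified with a full gradient. A wrong guess of $k$ or of the mode therefore wastes queries but cannot produce a wrong answer.

### 3.2 CONVERGENCE ANALYSIS FOR SN-AM

#### 3.2.1 THE SC AND PŁ CASES

For $\rho>0$, let $T(\rho)$ be the least positive integer $T$ such that

$$\mu T^2\ge\min\left\{\frac\Lambda n,\ \frac1{\sqrt n}\,\omega\Big(\frac{\rho}{\sqrt n\,T^{3/2}}\Big)\right\}.\tag{7}$$

**Theorem 1.** *Under Assumptions 1–3, SN-AM terminates almost surely, and its output satisfies*

$$\operatorname{dist}(\tilde x^S,X_*)\le2^{-S}D,\qquad F(\tilde x^S)-F_*\le\tfrac\mu24^{-S}D^2.$$

*Its expected number of queries is at most*

$$C\,n\log(2n)\sum_{s=0}^{S-1}T(2^{-s}D).\tag{8}$$

*Proof.* See Appendix A.1. □

If $F$ is $L$-smooth and $D=\|\nabla F(\tilde x^0)\|/\mu$, this gives a guarantee in the criterion of ASSO:

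$$\|\nabla F(\tilde x^S)\|^2\le(L/\mu)\,4^{-S}\|\nabla F(\tilde x^0)\|^2 .$$

Since $nT(\rho)\le n+\sqrt{n\Lambda/\mu}$, the bound is never worse than the optimal first-order rate, up to logarithms.

**Remark 2:** We use no result of ASSO. Its passage from (49) to (50) discards nonnegative terms from an upper bound. We also read (2) with $\kappa=\Lambda/\mu$. The smoothness of $F$ alone cannot suffice: in Family II below, $F$ has condition number $O(T^2)$, yet $\Omega(nT\log(1/\varepsilon))$ queries are needed.

#### 3.2.2 THE HÖLDER CASE

Let $\omega(s)=Hs^\nu$ with $\nu\in[0,1]$, and put $Q=HD^\nu/\mu$. Solving (7) gives

$$nT(D)\le n+n^{\frac{3+2\nu}{4+3\nu}}Q^{\frac2{4+3\nu}}.\tag{9}$$

For $\nu>0$, the second term decreases geometrically over the stages. Reaching distance $\varepsilon\le D/2$ therefore costs

$$O\left(\Big(n\log\frac D\varepsilon+\frac1\nu\,n^{\frac{3+2\nu}{4+3\nu}}Q^{\frac2{4+3\nu}}\Big)\log2n\right).$$

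No condition number multiplies $\log(1/\varepsilon)$. For example, at $\nu=1/2$ the leading term is $n^{8/11}Q^{4/11}$, compared with $nQ^{4/11}$ for full batches.

The cost and function-value bounds for one stage do not use the PŁ inequality. Taking $\mu=8\varepsilon/D^2$ thus covers general convex sums, with $Q=HD^{2+\nu}/(8\varepsilon)$. At $\nu=1$ this recovers the rate of Zhang et al. (2026), without knowledge of $H$.

## 4 LOWER BOUNDS FOR STOCHASTIC SECOND-ORDER ALGORITHMS

### 4.1 THE GENERAL BOUND

Fix $n,\mu,\Lambda,\omega,D$. Consider all instances, in all dimensions, that satisfy Assumptions 1–3 with $\tilde x^0=0$ and have $\mu$-strongly convex components. Let $\mathcal C(\varepsilon)$ be the least worst-case expected number of queries needed to output a point within distance $\varepsilon$ of the minimizer with probability $2/3$. Algorithms may choose indices and points in any adaptive, randomized way.

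**Theorem 2.** *There are absolute constants $c,C_1>0$ with the following property. If $\varepsilon\le D/60$ and a positive integer $T$ satisfies*

$$C_1\mu T^2\le\min\left\{\frac\Lambda n,\ \max\left\{\frac1{\sqrt n}\,\omega\Big(\frac{\varepsilon}{\sqrt n\,T^{5/2}}\Big),\ \frac1n\,\omega\Big(\frac{\varepsilon}{T^{3/2}}\Big)\right\}\right\},\tag{10}$$

*then $\mathcal C(\varepsilon)\ge c\,nT\log(D/\varepsilon)$.*

*Proof.* See Appendices B.1 and B.2. □

The first term in the maximum is the new one. It comes from a chain in which each link has a key split among all $n$ components. A large, known quadratic lets each component stay convex while hiding its part of the key in a small variation of its Hessian. A convex lock conceals the next link until a constant fraction of the key is known.

The second term comes from the familiar chain with one owner per link (Arjevani & Shamir, 2017; Zhang et al., 2026). We include it for completeness.

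### 4.2 OPTIMALITY OF SN-AM

The following corollaries are proved in Appendix B.3.

**Corollary 1 (Affine Moduli).** *Let $\omega(s)=\omega_0+Hs$, $\varepsilon\le D/60$ and $S=\lceil\log_2(D/\varepsilon)\rceil$. Put*

$$\Phi(\rho)=\min\left\{\sqrt{\frac{n\Lambda}\mu},\ n^{3/4}\sqrt{\frac{\omega_0}\mu}+n^{5/7}\Big(\frac{H\rho}\mu\Big)^{2/7}\right\},\qquad\Sigma=\sum_{s<S}\Phi(2^{-s}D).$$

*Then $c\Sigma-CnS\le\mathcal C(\varepsilon)\le C(\Sigma+nS)\log2n$.*

The case $H=0$ is the setting of ASSO, with $\omega_0\le\Lambda$ measuring how much each Hessian varies. Up to logarithms, and when $\Lambda/\mu\gg n$, Hessians improve on gradients exactly when $\omega_0\ll\Lambda/\sqrt n$.

**Corollary 2 (Hölder Moduli).** *Fix $\nu\in[0,1]$, and let $\omega(s)=Hs^\nu$ and $\Lambda=\infty$. Suppose that $\mathcal C(D/60)=\tilde O(n+n^aQ^b)$ for all $n,Q\ge1$. Then*

$$b\ge\frac2{4+3\nu},\qquad a\ge1-\frac{(1+\nu)b}2 .$$

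*Both are equalities in (9), and $n+n^aQ^b$ is always at least half the right side of (9).*

**Corollary 3 (General Moduli).** *Let $\mathcal K=\mu^{-1}\min\{\Lambda/n,\ \omega(D/\sqrt n)/\sqrt n\}$. Then*

$$c\,\mathcal K^{2/9}-C\le\mathcal C(D/60)/n\le C(1+\mathcal K^{1/2})\log2n.$$

So the number of passes is polylogarithmic in $n$ if and only if $\mathcal K$ is at most polylogarithmic. The modulus enters this criterion only at the scale $D/\sqrt n$.

## 5 CONCLUSION

One adaptive method exploits any modulus of continuity of the component Hessians, in both the SC and PŁ cases. Its complexity is nearly optimal for affine moduli, and it is the best bound of the form $n+n^aQ^b$ for Hölder moduli.

For $0<\nu<1$, our bounds do not match at every pair $(n,Q)$, because (7) contains $T^{3/2}$ where (10) contains $T^{5/2}$. A bound with more terms could be smaller in some regimes. The lower bound uses very high dimension, the upper bound counts queries rather than arithmetic, and nonconvex components are not covered.

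## A PROOFS FOR SN-AM

Three lemmas precede the proof of Theorem 1.

**Lemma 1.** *In Newton mode, for all $x,y$ and every $\ell>0$,*

$$\|R_i(x,y)\|^2\le18\,\omega(\ell)^2\|x-y\|^2+8\,\frac{\omega(\ell)}\ell\,\|x-y\|\,V_{f_i}(x,y).$$

*Proof.* Put $h=x-y$ and $g(z)=V_{f_i}(z+h,z)\ge0$. Then

$$\nabla g(z)=\nabla f_i(z+h)-\nabla f_i(z)-\nabla^2f_i(z)h=\int_0^1[\nabla^2f_i(z+\alpha h)-\nabla^2f_i(z)]h\,d\alpha .$$

With $a=2\|h\|\omega(\ell)$, Assumption 2 and (4) give

$$\|\nabla g(z)-\nabla g(y)\|\le2\|h\|\,\omega(\|z-y\|)\le a(1+\|z-y\|/\ell).$$

Moving a distance $t\ge0$ from $y$ in the direction $-\nabla g(y)$ shows that

$$0\le g(y)-t(\|\nabla g(y)\|-a)+at^2/(2\ell).$$

Optimizing over $t$ gives $\|\nabla g(y)\|\le a+\sqrt{2ag(y)/\ell}$. By (6), $\|R_i(x,y)-\nabla g(y)\|\le\omega(\ell)\|h\|$. Hence

$$\|R_i(x,y)\|\le3\omega(\ell)\|h\|+\sqrt{4\omega(\ell)\|h\|g(y)/\ell},$$

and squaring proves the claim. □

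Call $(\lambda,r)$ *admissible* if $\omega(r/\sqrt n)\le\sqrt n\lambda$ in Newton mode, or if $\Lambda\le n\lambda$ in gradient mode.

**Lemma 2.** *Let $u=\arg\min P$ and $\rho=\|u-\bar x\|$. If $(\lambda,r)$ is admissible, Prox uses at most $Cn\log(2n)(1+\rho^2/r^2)$ queries in expectation.*

*Proof.* We show that a trial with $qr\ge\rho$ succeeds with probability at least $7/8$. Write $R=\frac1n\sum_iR_i$, so that

$$\nabla P(x)=\nabla P(y)+W(y)(x-y)+R(x,y).\tag{11}$$

*Remainder bounds.* For $x,y\in\mathcal B$,

$$\tfrac1n\textstyle\sum_i\|R_i(x,y)\|^2\le w\lambda V_P(x,y),\qquad\|R(x,y)\|\le w\lambda\|x-y\|.\tag{12}$$

In Newton mode, apply Lemma 1 with $\ell=r/\sqrt n$ and $\|x-y\|\le4qr$. It bounds the first left side by $18n\lambda^2\|x-y\|^2+32qn\lambda V_F(x,y)$, which is at most $w\lambda V_P(x,y)$. The second bound follows from $\omega(4qr)+\omega(0)\le5qn\lambda$. In gradient mode, use the standard bounds $\|R_i\|^2\le2\Lambda V_{f_i}$ and $\|R_i\|\le\Lambda\|x-y\|$.

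*Newton steps.* Define $\Psi(x)=V_P(x,u)+2V_P(u,x)$. Then

$$\lambda\|x-u\|^2\le\Psi(x)\le2\langle\nabla P(x),x-u\rangle .$$

Let $y\in\mathcal B$ and $y'=\mathcal N(y)$. Since $u\in\mathcal B$, optimality gives

$$\langle\nabla P(y)+W(y)(y'-y),y'-u\rangle\le0.$$

Using (11) at $u$ yields $\lambda\|y'-u\|^2\le\langle R(u,y),y'-u\rangle$. Using it at $y'$ yields $\Psi(y')\le2\langle R(y',y),y'-u\rangle$. With (12), we obtain

$$\|y'-u\|\le w\|y-u\|,\quad\|R(y',y)\|\le2w^2\lambda\|y-u\|,\quad\Psi(y')\le4w^3\lambda\|y-u\|^2.\tag{13}$$

*One epoch.* Optimality of $x_j$ gives

$$w\lambda\big(\|x_j-u\|^2-\|z_j-u\|^2\big)\le-\langle\nabla P(y)+2W(y)(x_j-y),x_j-u\rangle .$$

Taking expectation over the sampled index and using (12),

$$w\lambda\big(\mathbb E\|z_{j+1}-u\|^2-\|x_j-u\|^2\big)\le-2\langle R(x_j,y),x_j-u\rangle+V_P(x_j,y).$$

Add these inequalities, and use (11) together with the identity

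$$\langle2\nabla P(x)-\nabla P(y),x-u\rangle=\Psi(x)+V_P(x,y)-V_P(u,y).$$

The result is

$$w\lambda\big(\mathbb E\|z_{j+1}-u\|^2-\|z_j-u\|^2\big)\le V_P(u,y)-\Psi(x_j).$$

Averaging over the $4w$ steps shows that the next snapshot $y^+$ satisfies

$$\mathbb E\Psi(y^+)\le V_P(u,y)+\tfrac\lambda4\|y-u\|^2\le\tfrac12\Psi(y).$$

*The test.* By (13), the first snapshot has $\Psi\le4w^3\lambda\rho^2$. The last one therefore has $\mathbb E\|y-u\|^2\le2^{-9}w^{-4}\rho^2$. By Markov's inequality, $\|y-u\|\le\rho/(8w^2)$ with probability at least $7/8$.

On that event, $x=\mathcal N(y)$ satisfies $\|x-u\|\le\rho/2$ and lies in the interior of $\mathcal B$. Hence $\nabla P(x)=R(x,y)$, and (13) gives

$$\|\nabla P(x)\|\le\lambda\rho/4\le\tfrac\lambda2\|x-\bar x\|.$$

*Cost.* A trial costs $O(qn\log(2qn))=O(q^2n\log2n)$ queries. Let $q_0$ be the least power of two with $q_0\ge\max\{1,\rho/r\}$. The trial $2^jq_0$ is reached with probability at most $8^{-j}$. The expected total is therefore $O(q_0^2n\log2n)$. □

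**Lemma 3 (Monteiro & Svaiter, 2013).** *For every $x_*\in X_*$, scheme (3) satisfies*

$$A_k(F(x_k)-F_*)+\tfrac38\sum_{t\le k}A_t\lambda_t\|x_t-\bar x_t\|^2\le\tfrac12\|x_0-x_*\|^2 .$$

*Proof.* Let $E_t=A_t(F(x_t)-F_*)+\frac12\|v_t-x_*\|^2$, $g=\nabla F(x_t)$ and $h=x_t-\bar x_t$. Convexity bounds the increase of the first term of $E_t$ by $A_t\langle g,h\rangle+a_t\langle g,v_{t-1}-x_*\rangle$. Since $a_t^2=A_t/\lambda_t$,

$$E_t-E_{t-1}\le\frac{A_t}{2\lambda_t}\big(\|g+\lambda_th\|^2-\lambda_t^2\|h\|^2\big)\le-\tfrac38A_t\lambda_t\|h\|^2 .$$

Sum over $t$. □

### A.1 PROOF OF THEOREM 1

Suppose $\operatorname{dist}(\tilde x^s,X_*)\le D_s$. By Lemma 3, any finished run has $F(x_k)-F_*\le\mu D_s^2/8$. By (5), its distance to $X_*$ is at most $D_s/2$. The accuracy claims follow by induction.

For the cost, let $T=T(D_s)$ and $k\ge7T$. Use the mode that attains the minimum in (7), and first ignore the query limit. Bernoulli's inequality gives $a_t\le7A_t/(2t)$. Hence

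$$A_t\lambda_t\ge\tfrac4{49}t^2,\qquad\lambda_t\ge\tfrac{\mu k^2}{49}(k/t)^{3/2}\ge\mu T^2(k/t)^{3/2}.$$

Put $r_t=D_st^{-3/2}$. Every pair $(\lambda_t,r_t)$ is admissible. This is immediate in gradient mode. In Newton mode, (4) and (7) give

$$\omega(r_t/\sqrt n)\le(k/t)^{3/2}\omega(r_k/\sqrt n)\le(k/t)^{3/2}\sqrt n\,\mu T^2\le\sqrt n\,\lambda_t.$$

Let $\rho_t$ be the distance from $\bar x_t$ to its exact proximal point. Strong convexity of $P$ and the test give $\rho_t\le\frac32\|x_t-\bar x_t\|$. Lemma 3 then yields $\sum_tt^2\rho_t^2\le37D_s^2$, so

$$\sum_{t\le k}\rho_t^2/r_t^2\le37k.$$

Apply Lemma 2 conditionally at each step. The run costs at most $C_0nk\log2n$ queries in expectation, which defines $C_0$. By Markov's inequality, it finishes within its limit with probability at least $3/4$.

The limits double with $k$, while each $k\ge7T$ fails with conditional probability at most $1/4$. The stage therefore costs $O(nT\log2n)$ in expectation. Summing over stages proves (8). □

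## B PROOFS FOR THE LOWER BOUNDS

Put $\theta=n^{-1/2}$. Fix an even smooth probability density supported on $[-1,1]$. To *mollify* a function of one or two variables, convolve it with this density in each variable.

Mollification preserves convexity and coordinatewise monotonicity. It leaves the value unchanged wherever the function is affine on the surrounding cube of radius one. Applied to a Lipschitz function, it gives bounded derivatives of every positive order.

Let $\varphi$ be the mollification of $\max\{z,0\}$. It vanishes for $z\le-1$, equals $z$ for $z\ge1$, and satisfies $0\le\varphi'\le1$.

**Lemma 4 (Hidden Coupling).** *There is a smooth $g:\mathbb R^2\to\mathbb R$ that vanishes near the origin and has $\|\nabla^2g\|,\|\nabla^3g\|\le C$, such that $\psi(p,t)=\frac12p^2+\theta g(p,t)$ is convex and*

$$\psi(p,t)=\tfrac12(p-\theta t)^2+20\theta t-30\theta\qquad(t\ge3,\ |p|\le t).\tag{14}$$

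*Proof.* Let $m(p,t)=\max\{|p|,2|t|\}$, and let $\bar m$ be its mollification. Then $m\le\bar m\le m+2$, and $\bar m=2t$ in the region of (14). Define

$$b=-pt+\tfrac\theta2t^2+10(\bar m-3),\qquad g=\begin{cases}\varphi(b),&m\le4,\\ b,&m>4.\end{cases}$$

On $\{m=4\}$ we have $b\ge-8+10=2$, so the two formulas agree nearby. At the origin $b\le-10$, so $g$ vanishes nearby. The derivative bounds hold uniformly in $\theta\in(0,1]$, because $\{m\le4\}$ is compact and $\nabla^2b,\nabla^3b$ are bounded.

The functions $\psi_0=\frac12p^2$ and

$$\psi_1=\psi_0+\theta b=\tfrac12(p-\theta t)^2+10\theta(\bar m-3)$$

are convex. Where $m>4$ we have $\psi=\psi_1$, which gives (14). Where $m\le4$,

$$\nabla^2\psi=(1-\varphi'(b))\nabla^2\psi_0+\varphi'(b)\nabla^2\psi_1+\theta\varphi''(b)\nabla b\nabla b^T\succeq0.\qquad\square$$

**Lemma 5 (Convex Lock).** *For every unit vector $u$, in any dimension, there is a smooth convex function $\gamma_u(t,s,t')$ with $\|\nabla^2\gamma_u\|,\|\nabla^3\gamma_u\|\le C$ and the following properties.*

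*(a) It vanishes in a ball about the origin whose radius is an absolute constant.*

*(b) Near any point with $\langle u,s\rangle\le\|s\|/2$ and $|t'|\le1$, it equals*

$$\gamma^0(t,s)=\varphi\big(\sqrt{1+\|s\|^2}-t-3\big),$$

*which depends on neither $u$ nor $t'$.*

*(c) Near any point with $s=pu$, $0\le p\le t$ and $2p-t-t'\ge8$, it equals $2\langle u,s\rangle-t-t'-6$.*

*Proof.* Mollify $\max\{a,b,0\}$ and substitute

$$a=2\langle u,s\rangle-t-t'-6,\qquad b=\sqrt{1+\|s\|^2}-t-3.$$

The outer function is convex and nondecreasing, $a$ is affine, and $b$ is convex. The composition is therefore convex. The first three derivatives of $a$ and $b$ have dimension-free bounds, which gives the derivative claim.

In case (b) we have $a<b-2$, where the mollified maximum equals $\varphi(b)$. At the origin $(a,b)=(-6,-2)$, which gives (a). In case (c) we have $a\ge2$ and $b\le-2$, so the mollified maximum equals $a$ nearby. □

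### B.1 THE HARD INSTANCES

Logarithms are natural. Set

$$J=\lfloor\log(D/\varepsilon)\rfloor-2,\quad N=(J+1)T,\quad\sigma_k=\frac D{\sqrt T}\Big(1+\frac1T\Big)^{-k},\quad r_k=\frac{\sigma_k}{16(T+1)}.$$

Then

$$J\ge\tfrac14\log(D/\varepsilon),\qquad\sum_{k\ge1}\sigma_k^2\le D^2/2,\qquad\sigma_N>2\varepsilon/\sqrt T.\tag{15}$$

The variable $x$ has blocks $x_{k,i}\in\mathbb R^{d_0}$ for $1\le k\le N$ and $0\le i\le n$. The dimensions $d_0\ge d_1$ will be chosen later. For $1\le k\le N$ and $1\le i\le n$, draw the following independently and uniformly:

- unit vectors $e_k\in\mathbb R^{d_0}$;
- matrices $U_{k,i}\in\mathbb R^{d_0\times d_1}$ with orthonormal columns;
- unit vectors $\xi_{k,i}\in\mathbb R^{d_1}$.

Define

$$t_k=\langle e_k,x_{k,0}\rangle,\qquad s_{k,i}=U_{k,i}^Tx_{k,i},\qquad p_{k,i}=\langle\xi_{k,i},s_{k,i}\rangle,\qquad t_{N+1}=0.$$

Write $s_k=(s_{k,i})_{i=1}^n$. The key of link $k$ is the unit vector $u_k=\theta(\xi_{k,i})_{i=1}^n$.

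**Family I.** Use this family when the first term attains the maximum in (10). Put

$$\beta=1-\frac1{4(T+1)},\quad G=\mu T(3+2\beta),\quad M=\frac{2G+2\mu\beta}{1-\beta},\quad\tau_k=\frac{\mu\sigma_k}{20\sqrt nM}.$$

Then $24\mu T^2\le M\le96\mu T^2$ and $\tau_k\le r_k$. Define

$$f_i^0=\mu\|x\|^2-G\sigma_0t_1+\frac{nM}2\sum_k\|x_{k,i}\|^2,$$

$$h_i=\sum_k\left[\sqrt nM\tau_k^2\,g\Big(\frac{p_{k,i}}{\tau_k},\frac{t_k}{\tau_k}\Big)+G\sigma_kr_k\,\gamma_{u_k}\Big(\frac{t_k}{r_k},\frac{s_k}{r_k},\frac{t_{k+1}}{r_k}\Big)\right].$$

The $k$th block quadratic and the $k$th coupling add up to

$$\tfrac{nM}2(\|x_{k,i}\|^2-p_{k,i}^2)+nM\tau_k^2\,\psi(p_{k,i}/\tau_k,t_k/\tau_k),$$

which is convex. Thus both $f_i^0$ and $f_i^0+h_i$ are $2\mu$-strongly convex.

Split $h_i$ into the couplings, the odd locks and the even locks. Within each group, the terms depend on mutually orthogonal coordinates. Hence

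$$\|\nabla^2h_i\|\le a,\qquad\|\nabla^3h_i\|\le a/\ell,\tag{16}$$

with $a=C\sqrt n\mu T^2$ and $\ell=\tau_N\ge c\,\varepsilon n^{-1/2}T^{-5/2}$.

Let $x_*$ have blocks $x_{k,0}=\sigma_ke_k$ and $x_{k,i}=\theta\beta\sigma_kU_{k,i}\xi_{k,i}$. By (15), $\|x_*\|\le D$. At this point,

$$t_k>3\tau_k,\qquad|p_{k,i}|<t_k,\qquad s_k=\beta\sigma_ku_k,\qquad2\beta\sigma_k-t_k-t_{k+1}\ge\frac{\sigma_k}{2(T+1)}=8r_k.$$

So (14) and Lemma 5(c) apply. Near $x_*$, the average of $f_i^0+h_i$ equals, up to a constant,

$$\mu\|x\|^2-G\sigma_0t_1+\frac M2\sum_k\sum_{i=1}^n\big[\|x_{k,i}\|^2-p_{k,i}^2+(p_{k,i}-\theta t_k)^2\big]+\sum_k\sigma_k\Big[\mu t_k+G\Big(2\theta\sum_{i=1}^np_{k,i}-t_k-t_{k+1}\Big)\Big].$$

Its derivatives at $x_*$ with respect to $p_{k,i}$ and $t_k$ are, respectively,

$$\theta\sigma_k[2\mu\beta-M(1-\beta)+2G]=0,\qquad\sigma_k[3\mu+M(1-\beta)-2G-G/T]=0.$$

The derivatives in all orthogonal directions also vanish. Thus $x_*$ is the minimizer.

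**Family II.** Otherwise, draw independent uniform owners $o_k\in\{1,\dots,n\}$. With $G=2\mu T$, define

$$f_i^0=\mu\|x\|^2-G\sigma_0t_1,\qquad h_i=n\sum_{k:\,o_k=i}G\sigma_kr_k\,\varphi\Big(\frac{t_k-t_{k+1}}{r_k}-2\Big).$$

Again $f_i^0$ and $f_i^0+h_i$ are $2\mu$-strongly convex. Splitting by parity gives (16) with $a=Cn\mu T^2$ and $\ell=r_N\ge c\,\varepsilon T^{-3/2}$.

Let $x_*$ have $x_{k,0}=\sigma_ke_k$ and all other blocks zero. There every $\varphi$ has slope one, and the derivative of the average with respect to $t_k$ is $\sigma_k(2\mu-G/T)=0$. So $x_*$ is the minimizer, and $\|x_*\|\le D$.

**Cutoff.** This step handles queries of unbounded norm in both families. Take a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $\zeta\in(0,1)$, define

$$\chi(x)=\chi_0\big(\zeta\log(\|x\|/(2D))\big),\qquad f_i=f_i^0+\chi h_i,$$

with $\chi(0)=1$. The cutoff equals one for $\|x\|\le2D$ and zero for $\|x\|\ge\bar R=2De^{1/\zeta}$. It satisfies $\|\nabla^j\chi\|\le C\zeta\|x\|^{-j}$ for $j=1,2,3$.

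Since $h_i$ vanishes near zero, (16) gives $|h_i|\le a\|x\|^2$ and $\|\nabla h_i\|\le a\|x\|$. By the product rule,

$$\|\nabla^2(\chi h_i)-\chi\nabla^2h_i\|\le C\zeta a,\qquad\|\nabla^3(\chi h_i)\|\le a/\ell+C\zeta a/D.$$

Choose $\zeta$ with $C\zeta a\le\mu$. Then $\nabla^2f_i$ is within $\mu$ of a convex combination of $\nabla^2f_i^0$ and $\nabla^2(f_i^0+h_i)$. Using $\ell\le D$, we obtain

$$\mu I\preceq\nabla^2f_i\preceq Cn\mu T^2I,\qquad\|\nabla^2f_i(x)-\nabla^2f_i(y)\|\le Ca\min\{1,\|x-y\|/\ell\}.$$

If $C_1$ is large enough, (10) and (4) give $Cn\mu T^2\le\Lambda$ and $Ca\le\omega(\ell)$. Also $\omega(\ell)\min\{1,z/\ell\}\le\omega(z)$ by (4). So Assumptions 1 and 2 hold.

The cutoff changes nothing near $x_*$, which remains the minimizer, so Assumption 3 holds too. The radius $\bar R$ does not depend on $d_0$ or $d_1$.

### B.2 PROOF OF THEOREM 2

Consider an algorithm that makes at most $q=\lfloor nJT/200\rfloor$ queries, and fix its random seed. We run it against a simulated oracle that proceeds in phases. We then show that, with high probability, the simulation agrees with the true oracle.

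**The simulation.** In phase $k$, delete from $h_i$ all terms with index greater than $k$.

- In Family I, also replace lock $k$ by $\gamma^0$. Each phase lasts $\lceil n/16\rceil$ queries, so all queries lie in the first $JT$ phases.
- In Family II, phase $k$ ends with its first query to $o_k$.

In Family II, $o_k$ is independent of everything before phase $k$, and a query that misses it only excludes that index. So the phase ends within $n/100$ queries with probability at most $1/100$. Completing $JT$ phases within $q$ queries requires at least half of them to be this short. By Markov's inequality, that has probability at most $1/50$.

**Later coordinates stay small.** A query in phase $k$ is chosen without any information about $e_j$ or $U_{j,i}$ for $j>k$. If its norm is at most $\bar R$, then conditionally on the past,

$$\mathbb E\big[t_j^2+\|s_j\|^2\big]\le d_1\bar R^2/d_0\qquad(j>k).\tag{17}$$

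**The current lock stays closed.** Consider a query in phase $k$ of Family I. Condition on all $e_j$ and $U_{j,i}$, on the earlier keys, and on the vectors $\xi_{k,i}$ of the components already queried in this phase. These determine the query, and the remaining $\xi_{k,i}$ are still independent and uniform.

At most $n/16$ components have already been queried in the phase. By Cauchy–Schwarz, they contribute at most $\|s_k\|/4$ to $\langle u_k,s_k\rangle$. The remaining contribution has mean zero and variance at most $\|s_k\|^2/(nd_1)$. Chebyshev's inequality gives

$$\Pr\big(\langle u_k,s_k\rangle>\|s_k\|/2\big)\le16/(nd_1).\tag{18}$$

**Agreement with the true oracle.** Choose $d_1$ large, and then $d_0$ large. By (17), (18) and a union bound, the following hold with probability at least $0.95$ at every query of norm at most $\bar R$, where $k$ is the phase of the query:

- all terms with index greater than $k$ vanish near the query;
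- in Family I, $|t_{k+1}|\le r_k$ and $\langle u_k,s_k\rangle\le\|s_k\|/2$.

By Lemma 5(b), the simulated and true components then agree near each such query. Beyond radius $\bar R$, both equal $f_i^0$. By induction on the queries, the two executions coincide.

**The output is far from the minimizer.** Except on the event of probability $1/50$ in Family II, the simulated output $\hat x$ is chosen without information about $e_k$ for $JT<k\le N$.

If $\|\hat x\|>\bar R$, its distance to $x_*$ exceeds $D$. Otherwise, by (17) with $d_0$ large, all $T$ of these coordinates satisfy $|t_k|\le\sigma_N/2$, except with probability $0.03$. Then (15) gives

$$\|\hat x-x_*\|\ge\sqrt T\sigma_N/2>\varepsilon .$$

Thus the algorithm succeeds with probability at most $1/10$ over the random instance, and the same holds after averaging over its seed.

Finally, suppose an algorithm succeeded with probability $2/3$ at expected cost at most $nJT/400$ on every instance. By Markov's inequality, it would succeed within $q$ queries with probability at least $1/6$, a contradiction. Hence $\mathcal C(\varepsilon)\ge nJT/400$, and (15) completes the proof. □

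### B.3 PROOFS OF THE COROLLARIES

**Corollary 1.** Solving (7) gives $nT(\rho)\le C(n+\Phi(\rho))$, so Theorem 1 gives the upper bound.

For $\varepsilon\le\rho\le D/60$, apply Theorem 2 at accuracy $\rho$ with $T=\lfloor c\Phi(\rho)/n\rfloor$, when this is positive. The first term in the maximum of (10) handles $\omega_0$, and the second handles $H$. In all cases,

$$\mathcal C(\varepsilon)\ge\mathcal C(\rho)\ge(c\Phi(\rho)-Cn)\log(D/\rho).\tag{19}$$

Let $\Phi_1$ be $\Phi$ with $H=0$, and let $\Phi_2$ be $\Phi$ with $\omega_0=0$. Then $\max\{\Phi_1,\Phi_2\}\le\Phi\le\Phi_1+\Phi_2$. Since $\Phi_1$ is constant, (19) at $\rho=\varepsilon$ accounts for its sum.

The sequence $\Phi_2(D_s)$, $s<S$, is constant up to some index $s_*$, possibly zero, and then decays geometrically. Its sum is at most $C(s_*+1)\Phi_2(D_{s_*})$. Inequality (19) at $\rho=\min\{D_{s_*},D/60\}$ accounts for this sum. □

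**Corollary 2.** Here $\mathcal K=Qn^{-(1+\nu)/2}$, and Theorem 2 gives

$$\mathcal C(D/60)\ge cn\max\Big\{\mathcal K^{\frac2{4+5\nu}},\ (Q/n)^{\frac2{4+3\nu}}\Big\}-Cn.$$

Taking $n=1$ and $Q\to\infty$ proves the bound on $b$.

Next take $\mathcal K=n^\eta$ with $\eta>0$ fixed. The lower bound exceeds $n$ by a power of $n$, so $a+b(\frac{1+\nu}2+\eta)>1$. Letting $\eta\to0$ proves the bound on $a$.

The right side of (9) is $n+n\mathcal K^{2/(4+3\nu)}$. It is at most $2n$ when $\mathcal K\le1$. When $\mathcal K\ge1$, we have $n^aQ^b\ge n\mathcal K^b\ge n\mathcal K^{2/(4+3\nu)}$. □

**Corollary 3.** For $\rho\le D$, (7) gives $T(\rho)\le1+\sqrt{\mathcal K}$, so six stages prove the upper bound. By (4), the right side of (10) at $\varepsilon=D/60$ is at least $\mu\mathcal K/(60T^{5/2})$. Theorem 2 therefore applies with $T=\lfloor c\,\mathcal K^{2/9}\rfloor$ whenever this is positive. Otherwise the stated lower bound is trivial. □
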